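# SAFEGUARDING LEARNED SKETCHES WITHOUT ADDITIVE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned sketch can be much more accurate than a random one, but it can also fail on an unfamiliar input. A standard safeguard is to run both sketches and keep the solution that appears better. The input-sparsity safeguard of Liu et al. (2020) gives a $(1+O(\beta+\min(\gamma,\epsilon)))$-approximation, where $\gamma$ and $\epsilon$ are the learned and classical errors. Its runtime grows as $\beta^{-4}$.

We remove the additive term $\beta$ for regression and low-rank approximation (LRA). Given the outputs of any number of sketches, we select one whose *excess over the optimum* is within a factor $1+\eta$ of the smallest, however small that excess is. For constant $\eta$, selection costs asymptotically no more than running the sketching algorithms. We make no assumption on the spectrum of the input.

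For $N$ rank-$k$ solutions and failure probability $\delta$, our algorithm uses $O(N\eta^{-2}\log(1/\delta))$ matrix-vector products, independent of $k$. We prove that for large $k$ this is optimal in $N$, $\eta$ and $\delta$ simultaneously.

## 1 INTRODUCTION

Learning-augmented algorithms aim to benefit from training data while keeping the guarantees of classical algorithms. In numerical linear algebra, the trained object is often a sparse sketching matrix (Indyk et al., 2019). Training destroys the randomness on which the classical analysis depends, so a learned sketch needs a safeguard.

Liu et al. (2020) gave such a safeguard for multiple-response regression (MRR) and LRA. They estimate the objective values of the learned and classical solutions to within $1\pm\beta$ and keep the smaller one. For LRA, their Theorem 4.3 gives a $(1+O(\beta+\min(\gamma,\epsilon)))$-approximation in time
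$$O\big(\mathrm{nnz}(A)+(n+d)\,\mathrm{poly}(k/\epsilon)+\beta^{-4}\,\mathrm{poly}(k/\epsilon)\big).$$
Their Theorem 4.1 is the analogue for MRR.

Retaining the learned accuracy requires $\beta\lesssim\gamma$, so this safeguard becomes more expensive as training becomes more successful. The alternative of evaluating a rank-$k$ solution directly takes $O(k\cdot\mathrm{nnz}(A))$ time, which gives up the main advantage of CountSketch. We show that neither cost is necessary.

**Our results.** We compare solutions on the scale of their excess over the optimum, without estimating the optimum itself.

- **Selection without additive error** (Theorems 4.1 and 4.2). On every input, we match the best of $N$ learned or random sketches to within a factor $1+\eta$ in excess. For example, with one learned and one classical sketch, LRA admits a $(1+1.01\min(\gamma,\gamma_C))$-approximation in time $O(\mathrm{nnz}(A)+(n+d)\,\mathrm{poly}(k/\epsilon))$. Here $\gamma_C$ is the error that the classical sketch *actually incurs*, which can be far below $\epsilon$.
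- **A matching lower bound** (Theorem 4.4). For LRA with large $k$, selection takes $\Theta(N\eta^{-2}\log(1/\delta))$ matrix-vector products.
- **Two elementary complements.** If one only wants to match one learned sketch and the worst-case bound $\epsilon$, a test with a margin gives exactly $1+\min(\gamma,\epsilon)$ (Proposition 3.3). If the learned sketch is only promised to *span* a good solution, the cost of extracting that solution drops from $\beta^{-4}$ to $\beta^{-2}$ (Proposition 4.5).

The regression result follows quickly from the Pythagorean theorem. Our main contribution is the LRA result, where the feasible set is not convex and the singular value gaps may have many unknown scales.

**Related work.** The closest results are the two theorems of Liu et al. above. Sketch concatenation (Indyk et al., 2019; Li et al., 2023) is another safeguard for LRA. It loses nothing if the best solution in the enlarged span is found exactly, but the standard method for doing so multiplies $A$ by at least $k$ dense vectors. Solving that inner problem by random sketching again introduces an error proportional to the optimum.

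Error estimators (Hutchinson, 1990; Tropp et al., 2019; Meyer et al., 2021) and certification procedures (Liu & Qu, 2026) concern the whole residual. Amsel et al. (2025) select among $N$ matrices with $\tilde O(\sqrt{\log N})$ products, also with error relative to the whole residual. Our lower bound shows that a guarantee relative to the excess has a different complexity. Portfolios of predictions were studied for other problems by Dinitz et al. (2022).

We use several known ideas:

- knockout tournaments with increasing accuracy (Falahatgar et al., 2017);
- principal vectors (Björck & Golub, 1973) and a shifted formula for the PCA excess (Reiß & Wahl, 2020);
- priority and precision sampling (Duffield et al., 2007; Andoni et al., 2011);
- barycentric spanners (Awerbuch & Kleinberg, 2004) and change of measure for best-arm identification (Mannor & Tsitsiklis, 2004).

To our knowledge, the sampling matrix of Lemma A.1, the estimator of Lemma A.3 and the hard instance of Appendix B are new.

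## 2 PRELIMINARIES

**Definition 2.1 (Excess).** *For an objective $\mathcal L$ with minimum $\mathrm{OPT}$, the* excess *of a feasible solution $X$ is $\mathrm{exc}(X)=\mathcal L(X)-\mathrm{OPT}$. A sketch* attains a $(1+\gamma)$-approximation *if the solution computed from it has excess at most $\gamma\,\mathrm{OPT}$.*

A *sparse sketch* has at most one non-zero entry per column. A *classical CountSketch* has exactly one, with a uniformly random position and sign.

**Lemma 2.2 (Clarkson & Woodruff, 2017; Avron et al., 2016).** *Each of the following holds with probability at least $0.99$.*

1. *A classical CountSketch $S$ with $O(\epsilon^{-2})$ rows satisfies $\|SM\|_F^2=(1\pm\epsilon)\|M\|_F^2$ for a fixed $M$.*
2. *If $A$ has $d$ columns and $S$ has $O(d^2/\epsilon^2)$ rows, then $(SA)^\dagger SB$ is a $(1+\epsilon)$-approximation for $\min_X\|AX-B\|_F^2$.*
3. *Classical sketches give a $(1+\epsilon)$-approximate rank-$k$ approximation of $A\in\mathbb R^{n\times d}$, in factored form, in time $O(\mathrm{nnz}(A)+(n+d)\,\mathrm{poly}(k/\epsilon))$.*

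**Lemma 2.3 (Gaussian norm estimation).** *The average of $\|Mg\|_2^2$ over $\lceil40/\eta^2\rceil$ independent standard Gaussian vectors $g$ is $(1\pm\eta)\|M\|_F^2$ with probability at least $19/20$.*

This is Chebyshev's inequality, since each term has mean $\|M\|_F^2$ and variance at most $2\|M\|_F^4$.

**Notation.** We write $[M]_k$ for a best rank-$k$ approximation, $\circ$ for the entrywise product, and $e_s$ for a standard basis vector. The transpose $\top$ never conjugates. A standard complex Gaussian vector has independent, rotation-invariant Gaussian entries with $\mathbb E|g_s|^2=1$, so that $|g_s|^2\sim\mathrm{Exp}(1)$. A *product* with $A$ is a query $v\mapsto Av$ or $v\mapsto A^\top v$. Throughout, $\epsilon,\eta,\beta\in(0,1]$ and $\delta\in(0,1/2]$. As usual, we count exact arithmetic operations and charge $O(k^3)$ for a $k\times k$ SVD.

## 3 FRAMEWORK

The framework makes no assumption about how the sketches were trained. Each application only needs to supply the following subroutine.

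**Definition 3.1 (Excess comparator).** *Given feasible $X,X'$ and an accuracy $\eta$, an* excess comparator *returns $\Delta$ such that, with probability at least $3/4$,*
$$\big|\Delta-(\mathrm{exc}(X)-\mathrm{exc}(X'))\big|\le\eta\,(\mathrm{exc}(X)+\mathrm{exc}(X')).$$

### LEARNED SKETCHES WITH INSTANCE-WISE GUARANTEES

We compute one solution from each sketch and run a tournament. Including a classical sketch provides the worst-case guarantee.

---

**Algorithm 1** SELECT

**Require:** solutions $X_1,\dots,X_N$; parameters $\eta,\delta$

1. For $j=1,2,\dots$, while more than one solution remains:
   - Set $\eta_j=\frac\eta8(\frac45)^j$ and pair up the remaining solutions. An unpaired solution advances.
   - For each pair $(X,X')$, take the median of $\Theta(\log(2^j/\delta))$ independent comparator runs with accuracy $\eta_j/3$. Keep $X'$ if the median is positive, and $X$ otherwise.
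2. **Return** the remaining solution.

---

**Lemma 3.2.** *With probability at least $1-\delta$, Algorithm 1 returns a solution of excess at most $(1+\eta)\min_i\mathrm{exc}(X_i)$. If the comparator costs $t_0$ once per pair and $t_1\eta^{-2}$ per run at accuracy $\eta$, the total cost is $O(Nt_0+Nt_1\eta^{-2}\log(1/\delta))$.*

### LEARNED SKETCH WITH A WORST-CASE GUARANTEE ONLY

For a weaker goal, a small change to the test of Liu et al. suffices: keep the learned solution unless the classical one wins by a margin.

**Proposition 3.3.** *For MRR or LRA, suppose we are given a $(1+\gamma)$-approximation, with $\gamma$ unknown. With probability at least $0.9$, we can return a $(1+\min(\gamma,\epsilon))$-approximation in the asymptotic time of the classical algorithm of Lemma 2.2.*

This test gives no way to distinguish two solutions that both have error well below $\epsilon$. Algorithm 1 does. The two can be combined by passing the output of Algorithm 1 to Proposition 3.3.

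## 4 INSTANTIATIONS

For each problem, we give the objective, the comparator and the resulting guarantee. Proofs are in the appendices.

### 4.1 LEAST-SQUARES REGRESSION

Given $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times d'}$, the objective is $\mathcal L(X)=\|AX-B\|_F^2$. We discard zero rows of $[A\ B]$.

**Approximation algorithm.** A sparse sketch $S$ with $O(d^2/\epsilon^2)$ rows gives the solution $(SA)^\dagger SB$ in time
$$t_{\rm MRR}=O\big(\mathrm{nnz}(A)+\mathrm{nnz}(B)+d^3(d+d')\epsilon^{-2}\big).$$

**Comparator.** We average $\|(AX-B)g\|_2^2-\|(AX'-B)g\|_2^2$ over $\lceil40/\eta^2\rceil$ Gaussian vectors $g$. Because we sketch only on the right, the optimal residual cancels exactly.

**Theorem 4.1 (MRR without additive error).** *Given $X_1,\dots,X_N$, Algorithm 1 returns a solution of excess at most $(1+\eta)\min_i\mathrm{exc}(X_i)$ with probability at least $1-\delta$, in time*
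$$O\big(N\eta^{-2}\log(1/\delta)\,(\mathrm{nnz}(A)+\mathrm{nnz}(B)+dd')\big).$$
*For constant $\eta$ and $\delta$, running $N$ sketches and selecting among them therefore takes $O(Nt_{\rm MRR})$ time.*

### 4.2 LOW-RANK APPROXIMATION

Given $A\in\mathbb R^{n\times d}$ and $k\le\min(n,d)$, the objective is $\mathcal L(Z)=\|A-Z\|_F^2$ over matrices of rank at most $k$. Solutions are given in factored form.

**Approximation algorithm.** We may use Algorithm 5 of Liu et al. Here a "sketch" is the tuple of four sparse matrices used by that algorithm, all of which they train. With $\mathrm{poly}(k/\epsilon)$ rows in each matrix, it takes time
$$t_{\rm LRA}=O\big(\mathrm{nnz}(A)+(n+d)\,\mathrm{poly}(k/\epsilon)\big).$$

**Comparator.** The cancellation used for regression fails here. Informally, rotating an optimal subspace by an angle $\theta$ changes the true objective by order $\theta^2$, but it changes a randomly sketched objective by order $\theta$.

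We instead split the two row spaces into orthogonal planes using their principal vectors. The difference in projection cost is a sum of one term $f_s$ per plane, and each term can be computed with $O(1)$ products. We estimate the sum by importance sampling. Suitable weights are the magnitudes of the diagonal entries of a complex matrix $T$, defined below.

---

**Algorithm 2** COMPARE-LOWRANK

**Require:** $Z,Z'$ of rank at most $k$; accuracy $\eta$; products with $A$. Write $M=A^\top A$.

1. Find $U,V\in\mathbb R^{d\times k}$ with orthonormal columns whose spans contain $\mathrm{rowsp}(Z)$ and $\mathrm{rowsp}(Z')$, respectively.
2. Using the SVD of $U^\top V$, rotate the columns $u_s,v_s$ so that $u_s^\top v_t=0$ for $s\ne t$ and $u_s^\top v_s=\cos2\theta_s$, with $\theta_s\in[0,\pi/4]$.
3. For the indices with $\theta_s>0$, set
$$w_s=\frac{u_s+v_s}{2\cos\theta_s},\qquad z_s=\frac{u_s-v_s}{2\sin\theta_s},\qquad \zeta_s=\sin\theta_s\,(w_s+\mathrm i z_s).$$
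4. On these indices define, *without computing them*,
$$T_{st}=\zeta_s^\top M\zeta_t,\qquad f_s=u_s^\top Mu_s-v_s^\top Mv_s.$$
5. Obtain estimates $\hat r,\hat r'$ of $\|(A-Z)U\|_F^2$ and $\|(A-Z')V\|_F^2$ from Lemma 2.3.
6. **Return** $\hat r-\hat r'-\text{SAMPLE-SUM}(T,f,\eta)$.

---

Reading the diagonal of $T$ entry by entry would take $\Theta(k)$ products. Algorithm 3 avoids this. It uses one product with $T$ to nominate a few indices, and then reads only the nominated columns. Each column lets it test an acceptance event whose probability is known exactly.

---

**Algorithm 3** SAMPLE-SUM

**Require:** products with a complex matrix $T=T^\top$; entry access to a real vector $f$; accuracy $\eta$

1. Draw three standard complex Gaussian vectors $g^{(j)}$ and set $\hat\rho_s=\sum_{j=1}^3|(Tg^{(j)})_s|^2$. Delete the indices with $\hat\rho_s=0$, and return $0$ if none remains. Set $q_s=\hat\rho_s/\sum_t\hat\rho_t$.
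2. Set $L=\lceil3000/\eta^2\rceil$ and $J=2.4\cdot10^6L$. Run 40 batches of $L$ independent *trials* each. In a trial:
   - Draw independent uniform $\omega_s\in(0,1)$. Call $s$ *flagged* if $\omega_s\le q_s$.
   - Set $x_s=0$ if $s$ is flagged, and $x_s=q_s^{1/10}\omega_s^{-3/5}$ otherwise.
   - Compute $y=T(x\circ g)$ for a fresh standard complex Gaussian vector $g$.
   - Give $s$ the *score* $\infty$ if it is flagged, and $|y_s|/(x_s\omega_s)$ otherwise.
3. The *cutoff* of a batch is its $(J+1)$-th largest score, or $0$ if it has at most $J$ scores. Let $\tau$ be the largest cutoff among the first 39 batches.
4. If $\tau=\infty$, or the last batch has more than $J$ scores above $\tau$, return $0$.
5. For each pair (trial, $s$) of the last batch with score above $\tau$, obtain $f_s$ and $Te_s$. Skip the pair if $T_{ss}=0$. Otherwise set
$$\pi_s=\min\{1,|T_{ss}|/\tau\},\qquad\sigma_s^2=\sum_t|T_{st}|^2x_t^2,$$
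where $\pi_s=1$ if $\tau=0$. Set $\chi_s=1$ if $s$ is flagged, and $\chi_s=e\cdot\mathbf 1\{|y_s|\ge\sigma_s\}$ otherwise.
6. **Return** $\frac1L\sum f_s\chi_s\mathbf 1\{\omega_s<\pi_s\}/\pi_s$, summed over these pairs.

---

**Learned sketch algorithm.** Using this comparator in Algorithm 1 gives our main result.

**Theorem 4.2 (LRA without additive error).** *For every $A$ and all $Z_1,\dots,Z_N$ of rank at most $k$, Algorithm 1 returns $\hat Z$ such that, with probability at least $1-\delta$,*
$$\|A-\hat Z\|_F^2-\mathrm{OPT}\le(1+\eta)\min_i\big(\|A-Z_i\|_F^2-\mathrm{OPT}\big).$$
*It uses $O(N\eta^{-2}\log(1/\delta))$ products with $A$ and runs in time*
$$O\big(N\eta^{-2}\log(1/\delta)\,(\mathrm{nnz}(A)+(n+d)k)+Ndk^2\big).$$

**Remark 4.3.** Suppose $N-1$ learned sketches attain errors $\gamma_1,\dots,\gamma_{N-1}$ on $A$, and a classical sketch attains $\gamma_C$. With probability $0.99$ we have $\gamma_C\le\epsilon$. For constant $\eta$ and $\delta$, we obtain the approximation ratio
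$$1+(1+\eta)\min(\gamma_1,\dots,\gamma_{N-1},\gamma_C)$$
in total time $O(Nt_{\rm LRA})$. The errors need not be known, and they do not appear in the runtime. If some sketch gives an optimal solution, we return an optimal solution with probability $1-\delta$.

**The number of products is optimal.** The next theorem matches Theorem 4.2 once $k\gtrsim N\eta^{-2}\log(1/\delta)$.

**Theorem 4.4.** *Let $N\ge2$, $k\ge4N$, $\eta\le1/2$ and $\delta\le1/20$. Suppose a randomized algorithm makes at most $q$ adaptive products with $A\in\mathbb R^{2k\times2k}$ and, on every input, selects one of $Z_1,\dots,Z_N$ with the guarantee of Theorem 4.2. Then*
$$q=\Omega\big(\min\{k,\ N\eta^{-2}\log(1/\delta)\}\big).$$

**Sketches that only span a good solution.** The proof of Liu et al. also works under a weaker hypothesis, their Eq. (A.10), in which the sketches need only span a good solution. Extracting that solution is a separate source of error. We do not remove this error, but we reduce its cost quadratically.

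**Proposition 4.5.** *Let $S,R$ be sparse sketches with at most $m$ rows, where $m\ge k$, and suppose that*
$$\min_{\mathrm{rank}(X)\le k}\|AR^\top XSA-A\|_F^2\le(1+\gamma)\mathrm{OPT}.$$
*With probability at least $0.9$, we can find a $(1+\gamma)(1+\beta)$-approximation in time $O(\mathrm{nnz}(A)+(n+d)\,\mathrm{poly}(m)+m^4\beta^{-2})$.*

Together with Proposition 3.3, this gives their LRA guarantee under their weaker hypothesis, with $\beta^{-2}$ in place of $\beta^{-4}$.

### 4.3 $k$-MEANS CLUSTERING

When solutions are partitions $C_1,\dots,C_k$ of the rows, no estimator is needed. The standard identity
$$\mathcal L(\mathcal C)=\|A\|_F^2-\sum_i\frac1{|C_i|}\Big\|\sum_{j\in C_i}A_j\Big\|_2^2$$
gives an exact comparator in time $O(\mathrm{nnz}(A)+n+d)$.

## 5 EVALUATION

Our evaluation is theoretical. Table 5.1 compares LRA safeguards for one learned and one classical solution, at constant success probability.

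Table 5.1: Safeguards for LRA. Times omit the common term $O((n+d)\,\mathrm{poly}(k/\epsilon))$.

| Safeguard | Excess divided by OPT | Time, up to constants |
|---|---|---|
| Liu et al. (2020) | $O(\beta+\min(\gamma,\epsilon))$ | $\mathrm{nnz}(A)+\beta^{-4}\mathrm{poly}(k/\epsilon)$ |
| Hutch++ estimates (Meyer et al., 2021) | $\beta+\min(\gamma,\gamma_C)$ | at least $\beta^{-1}\mathrm{nnz}(A)$ |
| Direct evaluation | $\min(\gamma,\gamma_C)$ | $k\cdot\mathrm{nnz}(A)$ |
| Proposition 3.3 | $\min(\gamma,\epsilon)$ | $\mathrm{nnz}(A)$ |
| **Theorem 4.2** | $1.01\min(\gamma,\gamma_C)$ | $\mathrm{nnz}(A)$ |

We have not optimized constants or analyzed rounding errors. Algorithm 3 accesses $A$ in three adaptive rounds, so it is not a one-pass sketch. Theorem 4.4 bounds the number of products, not the runtime of arbitrary algorithms.

## A APPENDIX

### A.1 CORRESPONDING TO SECTION 3: FRAMEWORK

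*Proof of* **Lemma 3.2.** In round $j$, condition on the past and fix a remaining solution of least excess $a$. Suppose it is paired with a solution of excess $b\ge a$. By Hoeffding's inequality, the median for this pair satisfies the comparator bound with probability at least $1-\delta2^{-j}$.

If the bound holds and the other solution wins, then $b-a\le(\eta_j/3)(a+b)$, so $b\le(1+\eta_j)a$. Hence, with probability at least $1-\delta$, the least remaining excess grows over all rounds by at most
$$\prod_j(1+\eta_j)\le e^{\eta/2}\le1+\eta.$$

**Runtime analysis.** There are $N-1$ pairs in total and at most $N2^{1-j}$ in round $j$. The comparator runs cost
$$O\Big(Nt_1\eta^{-2}\sum_{j\ge1}(25/32)^j\,(j+\log(1/\delta))\Big)=O(Nt_1\eta^{-2}\log(1/\delta)).\qquad\square$$

*Proof of* **Proposition 3.3.** Let $X_L$ be the given solution. Compute a classical $(1+\epsilon/4)$-approximation $X_C$. Put $\rho=\epsilon/16$, and use Lemma 2.2(1) to obtain $(1\pm\rho)$-estimates $\Delta_L,\Delta_C$ of the two objective values. These three steps all succeed with probability at least $0.97$. Return $X_C$ if $(1-\rho)\Delta_L>(1+\rho)\Delta_C$, and $X_L$ otherwise.

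In the first case $\mathcal L(X_C)<\mathcal L(X_L)$, so the output meets both bounds. In the second case the output is a $(1+\gamma)$-approximation, and
$$\mathcal L(X_L)\le\Big(\frac{1+\rho}{1-\rho}\Big)^2\Big(1+\frac\epsilon4\Big)\mathrm{OPT}\le e^{4\epsilon/15+\epsilon/4}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

**Runtime analysis.** Beyond input-sparsity time, the estimates cost $O(dd'/\epsilon^2)$ for MRR and $O(nk+dk/\epsilon^2)$ for LRA. $\square$

### A.2 CORRESPONDING TO SECTION 4.1: LEAST-SQUARES REGRESSION

*Proof of* **Theorem 4.1.** Let $X^*=A^\dagger B$. The columns of $AX^*-B$ are orthogonal to $\mathrm{colsp}(A)$. Thus $\mathrm{exc}(X)=\|A(X-X^*)\|_F^2$, and for every $g$,
$$\|(AX-B)g\|_2^2-\|(AX'-B)g\|_2^2=\|A(X-X^*)g\|_2^2-\|A(X'-X^*)g\|_2^2.$$
Applying Lemma 2.3 to both terms on the right shows that the average is an excess comparator. Each vector $g$ costs $O(\mathrm{nnz}(A)+\mathrm{nnz}(B)+dd')$. The theorem follows from Lemma 3.2. $\square$

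### A.3 CORRESPONDING TO SECTION 4.2: LOW-RANK APPROXIMATION

**Notation.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M=A^\top A$. For $U\in\mathbb R^{d\times k}$ with orthonormal columns, define
$$\mathcal E(U)=\|A-AUU^\top\|_F^2-\mathrm{OPT}=\sum_{i\le k}\lambda_i-\mathrm{tr}(U^\top MU).$$

We first show that the two projection excesses control both $T$ and $f$.

**Lemma A.1.** *In Algorithm 2, let $E=\mathcal E(U)+\mathcal E(V)$. Then $\sum_sf_s=\mathcal E(V)-\mathcal E(U)$. Moreover, there are $\mu_s,\alpha_s\ge0$ such that*
$$\sum_s\mu_s\le E,\qquad|T_{st}|^2\le\mu_s\mu_t,\tag{A.1}$$
$$\sum_s\alpha_s\le E,\qquad|f_s|\le\alpha_s,\qquad f_s^2\le8|T_{ss}|\alpha_s.\tag{A.2}$$

*Proof:* An index with $\theta_s=0$ has $u_s=v_s$, which gives the formula for $\sum_sf_s$. For the other indices,
$$u_s=\cos\theta_s\,w_s+\sin\theta_s\,z_s,\qquad v_s=\cos\theta_s\,w_s-\sin\theta_s\,z_s.$$
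The vectors $w_s,z_s$, together with the common vectors $u_s=v_s$, form an orthonormal set.

*Proof of (A.1).* Write $H=M-\lambda_kI=H_+-H_-$ in terms of its positive and negative parts, and let $|H|=H_++H_-$. Since $\mathrm{tr}H_+=\sum_{i\le k}(\lambda_i-\lambda_k)$,
$$\mathcal E(U)=\mathrm{tr}\big(H_+(I-UU^\top)\big)+\mathrm{tr}\big(H_-UU^\top\big).$$
With $P=UU^\top+VV^\top$, this gives $E=\mathrm{tr}(H_+(2I-P))+\mathrm{tr}(H_-P)$.

We have $0\preceq P\preceq2I$, $Pw_s=2\cos^2\theta_s\,w_s$ and $Pz_s=2\sin^2\theta_s\,z_s$. Because $\theta_s\le\pi/4$, both $P$ and $2I-P$ dominate $2\sum_s\sin^2\theta_s(w_sw_s^\top+z_sz_s^\top)$. Therefore the numbers
$$\mu_s=\sin^2\theta_s\,(w_s^\top|H|w_s+z_s^\top|H|z_s)=\big\||H|^{1/2}\zeta_s\big\|_2^2$$
sum to at most $E/2$.

Next, $\zeta_s^\top\zeta_t=0$ for all $s,t$, *including* $s=t$. This is the reason for using complex vectors. It means that the unknown shift $\lambda_k$ cancels, so $T_{st}=\zeta_s^\top H\zeta_t$. Writing $H=|H|^{1/2}\mathrm{sign}(H)|H|^{1/2}$ and applying Cauchy–Schwarz gives $|T_{st}|^2\le\mu_s\mu_t$.

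*Proof of (A.2).* Fix $s$, and put
$$h=w_s^\top Mw_s-z_s^\top Mz_s,\qquad p=w_s^\top Mz_s,\qquad G=\sqrt{h^2+4p^2}.$$
Direct expansion gives
$$|T_{ss}|=\sin^2\theta_s\,|h+2\mathrm ip|=G\sin^2\theta_s,\qquad f_s=4p\cos\theta_s\sin\theta_s.$$
The compression of $M$ to $\mathrm{span}(w_s,z_s)$ has largest eigenvalue $\ell_s=(w_s^\top Mw_s+z_s^\top Mz_s+G)/2$. Define
$$\alpha_s=(\ell_s-u_s^\top Mu_s)+(\ell_s-v_s^\top Mv_s)=G-h\cos2\theta_s\ge G-|h|.$$
Both bracketed terms are non-negative, so $|f_s|\le\alpha_s$. Also,
$$f_s^2\le4\sin^2\theta_s\,(G+|h|)(G-|h|)\le8|T_{ss}|\alpha_s.$$
Finally, take a top eigenvector of the compression in each plane, together with the common vectors. These are the $k$ orthonormal columns of a matrix $W$, and $\sum_s\alpha_s=E-2\mathcal E(W)\le E$. $\square$

We now analyze Algorithm 3 for any $T=T^\top$ and $f$ satisfying (A.1) and (A.2). The algorithm does not know $E$, $\mu$ or $\alpha$.

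Almost surely, Step 1 deletes exactly the zero rows of $T$, and these have $f_s=0$ by (A.2). If $T=0$, the output is exact. We may thus assume that $E>0$ and that
$$\rho_s:=\sum_t|T_{st}|^2>0\quad\text{for all }s.$$
Put $\rho=\sum_s\rho_s$. By (A.1), $\rho\le E^2$.

**Lemma A.2 (Few large scores).** *The expected number of scores above $E$ in one trial is at most $1500$. The expectation includes Step 1.*

*Proof:* Each $\hat\rho_s/\rho_s$ has the $\mathrm{Gamma}(3,1)$ distribution, whose second moment is $12$ and whose inverse second moment is $1/2$. Cauchy–Schwarz and Minkowski's inequality give
$$\mathbb E\,q_s^{-1}\le\Big(\mathbb E\big(\textstyle\sum_t\hat\rho_t\big)^2\Big)^{1/2}\big(\mathbb E\hat\rho_s^{-2}\big)^{1/2}\le3\rho/\rho_s.\tag{A.3}$$

Now condition on $q$. The $x_s$ are independent. Integrating over $\omega_s\in(q_s,1)$ gives
$$\mathbb Ex_s^2\le5,\qquad\mathbb Ex_s^3\le\tfrac54q_s^{-1/2},\qquad\mathbb E\big[(x_s\omega_s)^{-3};\ \omega_s>q_s\big]\le5q_s^{-1/2}.\tag{A.4}$$

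For a sum $Y=\sum_tY_t$ of independent non-negative variables, we have $Y^{3/2}\le\sum_tY_t(\sqrt{Y_t}+\sqrt{Y-Y_t})$. Independence and Jensen's inequality then give $\mathbb EY^{3/2}\le(\mathbb EY)^{3/2}+\sum_t\mathbb EY_t^{3/2}$. Applying this to $D_s=\sum_{t\ne s}|T_{st}|^2x_t^2$ yields
$$\mathbb ED_s^{3/2}\le12\rho_s^{3/2}+\tfrac54\sum_t|T_{st}|^3q_t^{-1/2}.\tag{A.5}$$

The expected number of flagged indices is $\sum_sq_s=1$. Given $\omega$, the entry $y_s$ is a complex Gaussian of variance $\sigma_s^2=|T_{ss}|^2x_s^2+D_s$. So in distribution we may write $|y_s|^2=\sigma_s^2W$, with $W\sim\mathrm{Exp}(1)$ independent of $\omega$. An unflagged score above $E$ requires
$$\frac{\sqrt W\,|T_{ss}|}{\omega_s}>\frac E2\qquad\text{or}\qquad\frac{\sqrt{WD_s}}{x_s\omega_s}>\frac E2.$$

The first event has probability at most $2\mu_s/E$, and these probabilities sum to at most $2$.

For the second event, note that $W$, $D_s$ and $\omega_s$ are independent and that $\mathbb EW^{3/2}\le3/2$. By Markov's inequality for third powers and (A.4), the probability that $s$ is unflagged and this event occurs is at most $60E^{-3}q_s^{-1/2}\,\mathbb ED_s^{3/2}$.

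We substitute (A.5), sum over $s$, and average over $q$ using (A.3) and Cauchy–Schwarz. The expected number of scores above $E$ is at most
$$3+\frac{60}{E^3}\Big(12\sqrt3\,\rho^{3/2}+\frac{15}4\rho\sum_{s,t}\frac{|T_{st}|^3}{\sqrt{\rho_s\rho_t}}\Big).$$
It remains to bound the last sum:
$$\begin{aligned}
\sum_{s,t}\frac{|T_{st}|^3}{\sqrt{\rho_s\rho_t}}
&\le\sum_{s,t}|T_{st}|^2\sqrt{\frac{\mu_s\mu_t}{\rho_s\rho_t}}&&\triangleright\text{ by (A.1)}\\
&\le\frac12\sum_{s,t}|T_{st}|^2\Big(\frac{\mu_s}{\rho_s}+\frac{\mu_t}{\rho_t}\Big)&&\triangleright\text{ AM–GM}\\
&=\sum_s\mu_s\le E.&&\triangleright\ T=T^\top
\end{aligned}$$
Since $\rho\le E^2$, the total is at most $3+60(12\sqrt3+15/4)<1500$. $\square$

**Lemma A.3.** *Algorithm 3 uses $O(\eta^{-2})$ products with $T$ and reads $O(\eta^{-2})$ entries of $f$. With probability at least $9/10$, its output is within $\eta E$ of $\sum_sf_s$.*

*Proof:* The algorithm makes at most $3+40L+J$ products and reads at most $J$ entries.

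*The threshold.* If $\tau>E$, one of the first 39 batches has more than $J$ scores above $E$. By Lemma A.2 and Markov's inequality, this has probability at most $39\cdot1500L/J\le1/40$.

Given $q$, the batches are independent and identically distributed. Hence the last cutoff strictly exceeds all the others with probability at most $1/40$. Outside these two events, $\tau\le E$ and the algorithm passes Step 4.

*The estimator.* Condition on $q$ and the first 39 batches, and suppose $\tau\le E$. We do not condition on passing Step 4. For each trial of the last batch, use the formulas of Step 5 for all indices to define
$$Y=\sum_{s:\,T_{ss}\ne0}f_s\chi_s\frac{\mathbf 1\{\omega_s<\pi_s\}}{\pi_s}.$$
Every non-zero term has score above $\tau$. This is clear for a flagged index. For an unflagged one,
$$\frac{|y_s|}{x_s\omega_s}\ge\frac{\sigma_s}{x_s\omega_s}\ge\frac{|T_{ss}|}{\omega_s}>\frac{|T_{ss}|}{\pi_s}\ge\tau.$$
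So whenever the algorithm passes Step 4, it returns the average of these $L$ independent copies of $Y$.

Given $\omega$, an unflagged index with $T_{ss}\neq0$ satisfies $|y_s|\ge\sigma_s$ with probability exactly $1/e$. Thus $\mathbb E[\chi_s\mid\omega]=1$. By (A.2), $T_{ss}=0$ implies $f_s=0$, and so $\mathbb EY=\sum_sf_s$.

The $\chi_s$ may be dependent, but they lie in $[0,e]$, and the $\omega_s$ are independent. Hence
$$\begin{aligned}
\mathbb EY^2&\le e^2\Big[\Big(\sum_s|f_s|\Big)^2+\sum_{s:\,T_{ss}\ne0}f_s^2(\pi_s^{-1}-1)\Big]\\
&\le e^2\Big[E^2+8\tau\sum_s\alpha_s\Big]&&\triangleright\text{ (A.2) and }\pi_s^{-1}-1\le\tau/|T_{ss}|\\
&\le67E^2.
\end{aligned}$$
By Chebyshev's inequality, the average errs by more than $\eta E$ with probability at most $1/40$. The total failure probability is at most $3/40$. $\square$

*Proof of* **Theorem 4.2.** Since $Z=ZUU^\top$, the Pythagorean theorem gives
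$$\mathrm{exc}(Z)=\mathcal E(U)+r,\qquad\text{where }r=\|(A-Z)U\|_F^2.$$
Likewise, $\mathrm{exc}(Z')=\mathcal E(V)+r'$. By Lemma A.1,
$$\mathrm{exc}(Z)-\mathrm{exc}(Z')=r-r'-\sum_sf_s.$$
By Lemmas 2.3 and A.3, with probability at least $4/5$ Algorithm 2 estimates this difference with error at most
$$\eta(r+r'+E)=\eta\,(\mathrm{exc}(Z)+\mathrm{exc}(Z')).$$
It is therefore an excess comparator, and Lemma 3.2 gives the approximation guarantee.

**Runtime analysis.** Steps 1–3 of Algorithm 2 cost $O(dk^2)$, once per pair. If $\Psi$ has columns $\zeta_s$, then $Tx=\Psi^\top A^\top A\Psi x$. This takes four real products with $A$ and $O(dk)$ further operations. An entry $f_s=\|Au_s\|_2^2-\|Av_s\|_2^2$ takes two products. Each sample in Step 5 of Algorithm 2 takes one product and $O((n+d)k)$ further operations. The remaining work in Algorithm 3 is $O(k\eta^{-2})$, using linear-time selection for the cutoffs.

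One run thus takes $O(\eta^{-2})$ products and $O(\eta^{-2}(\mathrm{nnz}(A)+(n+d)k))$ time. Both cost bounds follow from Lemma 3.2. $\square$

*Proof of* **Proposition 4.5.** We use standard leverage score sampling with a control variate. Let $P,Q$ have orthonormal columns spanning $\mathrm{colsp}(AR^\top)$ and $\mathrm{rowsp}(SA)$. If either space is zero, return $0$. Let $C=P^\top AQ$, and compute a 2-approximation $Z_0$ by Lemma 2.2(3).

Sample $s=\lceil1440m^2/\beta^2\rceil$ independent pairs $(i,j)$ with probabilities $p_{ij}=\|P_i\|_2^2\|Q_j\|_2^2/(\|P\|_F^2\|Q\|_F^2)$, where $P_i,Q_j$ denote rows. Set
$$\tilde C=P^\top Z_0Q+\frac1s\sum_{(i,j)\text{ sampled}}\frac{(A-Z_0)_{ij}}{p_{ij}}P_i^\top Q_j.$$
Then $\mathbb E\tilde C=C$ and $\mathbb E\|\tilde C-C\|_F^2\le m^2\|A-Z_0\|_F^2/s$. So with overall probability at least $0.9$, we have $\|\tilde C-C\|_F\le\frac\beta6\sqrt{\mathrm{OPT}}$.

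Return $Z=P[\tilde C]_kQ^\top$. For every $X$,
$$\|A-PXQ^\top\|_F^2=\|A-PCQ^\top\|_F^2+\|C-X\|_F^2.$$
The triangle inequality and the optimality of $[\tilde C]_k$ give $\|C-[\tilde C]_k\|_F\le\|C-[C]_k\|_F+2\|\tilde C-C\|_F$. Hence
$$\|A-Z\|_F\le(1+\beta/3)\sqrt{(1+\gamma)\mathrm{OPT}},$$
and squaring proves the guarantee.

**Runtime analysis.** Bucketing the samples by row retrieves their entries in time $O(\mathrm{nnz}(A)+n+d+s)$. Forming the sum takes $O(sm^2)$ time. The other steps take $O(\mathrm{nnz}(A)+(n+d)\,\mathrm{poly}(m))$ time. $\square$

## B LOWER BOUND FOR SELECTION

This section proves Theorem 4.4. We first construct inputs on which the excess is essentially the squared distance to the diagonal of a hidden matrix $K$. We then fill the off-diagonal entries of $K$ with large noise, so that each product exposes only $O(1)$ diagonal entries. We write $\mathrm{diag}\,K$ for the diagonal of $K$ as a vector, and $\mathrm{Diag}\,x$ for the diagonal matrix with entries $x$.

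**Lemma B.1.** *For all $k$ and $R,\kappa>0$, there are $\nu>0$ and a positive diagonal $H\in\mathbb R^{k\times k}$ with the following property. Define*
$$A(Y)=\begin{bmatrix}I+H&H^{1/4}YH^{1/4}\\H^{1/4}Y^\top H^{1/4}&I-H\end{bmatrix},\qquad Z(x)=[A(\nu\,\mathrm{Diag}\,x)]_k.$$
*Whenever $\|K\|_F,\|x\|_2\le R$, the excess of $Z(x)$ on the input $A(\nu K)$ satisfies*
$$\big|\nu^{-2}\mathrm{exc}(Z(x))-\|\mathrm{diag}\,K-x\|_2^2\big|\le\kappa.$$

*Proof:* Let $H$ have entries $h_s=h^s$, where $0<h<1/2$. The eigenvalues of $A(0)$ are distinct and positive. So for $Y$ near zero, the eigenvalues of $A(Y)$ are analytic in $Y$ and equal its singular values. By the second-order perturbation formula, the $s$-th largest, for $s\le k$, is
$$1+h_s+\sum_t\frac{\sqrt{h_sh_t}}{h_s+h_t}Y_{st}^2+O(\|Y\|_F^3).$$
The analytic function $\phi(Y)=\|[A(Y)]_k\|_F^2$ therefore equals $\phi(0)+Q(Y)+O(\|Y\|_F^3)$, where
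$$Q(Y)=\sum_{s,t}2(1+h_s)\frac{\sqrt{h_sh_t}}{h_s+h_t}Y_{st}^2.$$

The excess of $Z=[A(X)]_k$ on $A(Y)$ is $\phi(Y)-2\langle A(Y),Z\rangle+\|Z\|_F^2$. As a function of $Y$, this is $\phi$ minus an affine function. It is non-negative and vanishes at $Y=X$. For small $X$ and $Y$ it must therefore equal
$$\phi(Y)-\phi(X)-\langle\nabla\phi(X),Y-X\rangle=Q(Y-X)+O\big((\|X\|_F+\|Y\|_F)^3\big).$$
Thus $\nu^{-2}\mathrm{exc}(Z(x))=Q(K-\mathrm{Diag}\,x)+O(\nu)$, with a constant depending only on $h,k,R$. As $h\to0$, the diagonal coefficients of $Q$ tend to $1$ and the others tend to $0$. We choose $h$ small and then $\nu$ small. $\square$

**Lemma B.2.** *For every $V\in\mathbb R^{k\times p}$, there is a set $F\subseteq[k]$ with $|F|\le2p$ and the following property. For each $x$ that vanishes on $F$, some matrix $Y$ with zero diagonal satisfies*
$$YV=Y^\top V=(\mathrm{Diag}\,x)V,\qquad\|Y\|_F\le k\|x\|_1.$$

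*Proof:* Among the rows of $V$, choose a basis of their span with maximum volume, and let $F_1$ be its index set. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Choose $F_2$ in the same way among the rows outside $F_1$, and let $F=F_1\cup F_2$.

For $s\notin F$, we obtain vectors $a_s,b_s$ with $a_s^\top V=b_s^\top V=0$, supported on $F_1\cup\{s\}$ and $F_2\cup\{s\}$, respectively. Their $s$-th entries are $1$, and all their entries lie in $[-1,1]$. Since $F_1$ and $F_2$ are disjoint, $e_se_s^\top-a_sb_s^\top$ has zero diagonal and Frobenius norm at most $k$. Take $Y=\sum_{s\notin F}x_s(e_se_s^\top-a_sb_s^\top)$. $\square$

*Proof of* **Theorem 4.4.** Set
$$a=\min\big\{\lfloor1/\eta\rfloor,\lfloor\sqrt{k/N}\rfloor\big\}\ge2,\qquad t=\lfloor k/(Na^2)\rfloor,\qquad b=a^2t.$$
Then $k/2\le Nb\le k$. We may assume $q\le Nb/32$, since otherwise $q\ge k/64$.

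**The hard distribution.** Fix $N$ disjoint blocks of $[k]$, each of size $b$, with indicator vectors $x_1,\dots,x_N$. Choose a uniformly random block $j$ and a uniformly random $t$-subset $S$ of that block. Let $x^*=a\mathbf 1_S$. Then
$$\|x^*-x_j\|_2^2=2b(1-1/a)\le2b(1-\eta),\qquad\|x^*-x_i\|_2^2=2b\quad(i\ne j).\tag{B.1}$$

Put $\kappa=b\eta^2/2$, and let $G$ be a $k\times k$ standard Gaussian matrix. We choose the following parameters in order.

1. Choose $r$ with $\Pr[\|G\|_F>r]\le\delta$.
2. Choose $\sigma\in(0,1]$ so that moving any $x^*$ by at most $\sigma r$ changes the squared distances in (B.1) by at most $\kappa/2$.
3. Choose $\Lambda\ge1$ with $\exp(-rk^2/\Lambda-k^4/(2\Lambda^2))\ge0.9$.
4. Choose $H,\nu$ from Lemma B.1, with radius $\Lambda r+\sqrt k$ and tolerance $\kappa/2$.

Let $\Sigma$ have diagonal entries $\sigma$ and off-diagonal entries $\Lambda$. The input is $A(\nu K)$ with $K=\mathrm{Diag}\,x^*+\Sigma\circ G$. The candidates are $Z(x_1),\dots,Z(x_N)$, which do not depend on $j$, $S$ or $G$.

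If $\|G\|_F\le r$, candidate $j$ has excess at most $\nu^2(2b(1-\eta)+\kappa)$. Every other candidate has excess at least $\nu^2(2b-\kappa)$. Since
$$(1+\eta)(2b(1-\eta)+\kappa)\le2b-\tfrac52\kappa<2b-\kappa,$$
the only valid answer is $j$. The algorithm therefore fails to output $j$ with probability at most $2\delta$. By averaging, we can fix its random choices so that this remains true.

**Change of measure.** One product with $A(\nu K)$ amounts to one query $Kv$ and one query $K^\top v'$. Apply Lemma B.2 to the at most $2q$ query vectors in the final transcript. This gives a set $F$, determined by the transcript, with $|F|\le4q$.

Write $K=\Sigma\circ\xi$. Given $(j,S)$, the matrix $\xi$ is Gaussian with identity covariance and mean $m=\sigma^{-1}\mathrm{Diag}\,x^*$. Let $\mathbb P_0$ be the law with mean zero instead. Let $\Pi$ be the orthogonal projection onto the span of the linear functionals of $\xi$ that the algorithm observes.

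Under $\mathbb P_0$, conditionally on the transcript, $(I-\Pi)\xi$ is a standard Gaussian on $\ker\Pi$. This follows by revealing one scalar measurement at a time. The likelihood ratio of the transcript is thus
$$\mathbb E_0\big[e^{\langle m,\xi\rangle-\|m\|_F^2/2}\ \big|\ \text{transcript}\big]=\exp\big(\langle\Pi m,\xi\rangle-\tfrac12\|\Pi m\|_F^2\big).$$

Suppose $S\cap F=\emptyset$, and take $Y$ from Lemma B.2 for $x^*$. We have $\Sigma\circ m=\mathrm{Diag}\,x^*$ and $\Sigma\circ(Y/\Lambda)=Y$, and these two matrices give the same answers to all the queries. Hence $\Pi m=\Pi(Y/\Lambda)$, so $\|\Pi m\|_F\le k^2/\Lambda$. If also $\|\xi\|_F\le r$, the likelihood ratio is at least $0.9$.

**Counting.** Fix a transcript. Fewer than $N/4$ blocks meet $F$ in more than $16q/N$ indices. After also excluding the output block, at least $N/4$ blocks remain. If a remaining block $j$ meets $F$ in $f\le16q/N\le b/2$ indices, then
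$$\Pr_S[S\cap F=\emptyset]=\prod_{i=0}^{f-1}\Big(1-\frac t{b-i}\Big)\ge\Big(1-\frac2{a^2}\Big)^f\ge\exp\Big(-\frac{64q}{Na^2}\Big).$$
Averaging over $\xi\sim\mathbb P_0$ and over $(j,S)$, the probability of not outputting $j$ is at least
$$0.9\,(1-\delta)\cdot\frac14\exp\Big(-\frac{64q}{Na^2}\Big)\ge\frac15\exp\Big(-\frac{64q}{Na^2}\Big).$$
This probability is at most $2\delta$, so $q\ge\frac{Na^2}{64}\ln\frac1{10\delta}$. Finally, either $a\ge1/(2\eta)$ or $Na^2\ge k/4$. Since $\delta\le1/20$, the claimed bound holds in both cases. $\square$
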